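# Learning-Augmented Edge-Weighted Online Bipartite Matching on Every Time Window: Beating 1/2 with One Spare Slot

Claude

*Autonomous unpublished manuscript*

Learning-augmented algorithms for Edge-weighted Online Bipartite Matching (EOBM) with free disposal bound the reward of the whole horizon. Such a bound does not control what happens after a given round, such as the unknown round at which the machine learning (ML) model fails. We ask for a guarantee on every time window, against the best use in hindsight of the capacity left when the window starts. Greedy achieves 1/2 in this sense, while the classical $(1-1/e)$-competitive dual algorithm achieves no constant. We construct a safe set that carries one dual solution for each starting round. Projecting any ML prediction onto it gives an expected ratio of 0.527 on every window, provided the benchmark has one slot less per offline vertex. For 0/1 weights the ratio is 5/9. The input may adapt to past decisions. Against such inputs, we show that 1/2 is optimal without the spare slot, and we determine the exact robustness–consistency tradeoff in that case. With any constant number of spare slots, no algorithm reaches 0.621.

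## 1 OVERVIEW

In EOBM, each offline vertex $u\in\mathcal U$ has an integer capacity $c_u\ge1$. In round $t\in[T]$, an online vertex arrives with weights $w_{u,t}\ge0$ and is immediately assigned to at most one offline vertex. Under **free disposal**, $u$ earns the sum of the $c_u$ largest weights assigned to it. Let $P_t$ be the total reward at the start of round $t$. The algorithm of Feldman et al. [2] has a competitive ratio tending to $1-1/e$ as capacities grow. Yang's DULAM [1] aims to keep a preset ratio under any ML prediction by projecting predicted dual updates into a safe set.

These ratios compare totals over $[T]$, and they allow the remaining capacity to be used arbitrarily badly. For example, let all capacities be $c$, and let $u$ hold $(1-\varepsilon)c$ vertices of weight 1, where $\varepsilon<1/3$. Now $\varepsilon c$ vertices arrive with weight 1 to $u$ and weight $3\varepsilon$ to an empty vertex $v$. The exponential weighting rule of [2], which underlies DULAM's nominal update, scores $u$ at most $2\varepsilon$ and $v$ at least $3\varepsilon(1-\varepsilon)$. It sends the whole window to $v$ and collects a $3\varepsilon$ fraction of what was available.

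To measure performance on a window, define the number of *open slots* of $u$ at level $z>0$ by

$$k_{u,t}(z)=\big(c_u-|\{\tau<t:\ \tau\text{ is assigned to }u,\ w_{u,\tau}\ge z\}|\big)^+ .$$

Assigning $t$ to $u$ gains $g_{u,t}=\int_0^{w_{u,t}}\mathbf 1[k_{u,t}(z)\ge1]\,dz$. We write $g_t=\max_u g_{u,t}$.

Consider a planner who takes over the algorithm's holdings at round $s$, has capacities $(c_u-\delta)^+$, and assigns the rounds $s,\dots,e$ in hindsight. Its best gain is

$$P^{\delta}_{[s,e]}=\max_{(J_u)}\ \sum_u\int_0^\infty\min\Big\{(k_{u,s}(z)-\delta)^+,\ |\{t\in J_u:w_{u,t}\ge z\}|\Big\}\,dz, \tag{1}$$

where the $J_u$ are disjoint subsets of $\{s,\dots,e\}$. We call $\delta$ the number of *spare slots*. The usual offline optimum is $P^0_{[1,T]}$. One spare slot costs the planner at most one edge per offline vertex. Fig. 1 shows the relaxation of (1) and its dual.

$$\begin{array}{l|l}
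\max\ \sum_{u,t}\int_0^{w_{u,t}}y_{u,t}(z)\,dz & \min\ \sum_u\int_0^\infty(k_{u,s}(z)-\delta)^+\alpha_u(z)\,dz+\sum_t\beta_t\\[4pt]
\text{s.t. }\sum_t y_{u,t}(z)\le(k_{u,s}(z)-\delta)^+, & \text{s.t. }\beta_t\ge\int_0^{w_{u,t}}(1-\alpha_u(z))^+dz,\\[4pt]
\quad 0\le y_{u,t}(z)\le x_{u,t},\ \ \sum_u x_{u,t}\le1. & \quad\alpha_u(z)\ge0,\ \ \beta_t\ge0.
\end{array}$$

Fig. 1. Primal and dual problems of the window $[s,e]$.

Weights and predictions may depend on all past events, including the algorithm's past random choices. This covers an ML model that reads the current state. Let $\mathcal H_s$ be the history just before the decision of round $s$, and assume that all expectations are finite. An algorithm is **$r$-robust on every window with $\delta$ spare slots** if, for all inputs, all predictions and all $s\le e$,

$$\mathbb E[P_{e+1}-P_s\mid\mathcal H_s]\ \ge\ r\,\mathbb E[P^\delta_{[s,e]}\mid\mathcal H_s]. \tag{2}$$

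Suppose the model recommends an action $a_t\in\mathcal U\cup\{\varnothing\}$ in each round. The algorithm is **$\gamma$-consistent on every window** if (2) holds with $\gamma$ in place of $r$ and with the planner restricted to $J_u=\{t\in[s,e]:a_t=u\}$. The two properties together mean that the algorithm benefits whenever the model is accurate and is protected whenever it is not, regardless of what happened earlier.

**Contribution.** The predictions-based guarantees we know for this problem concern the whole horizon. This includes the expert-based algorithm of [3], the Display Ads algorithm of [4], and the fractional vertex-weighted tradeoffs of [5, 6]. The same is true of the 0.6 ratio for unit capacities and oblivious inputs [7]. Guarantees on every interval are known for regret against fixed comparators [8, 9]. Hartline et al. [10] study optimal play in every subgame of ski rental. For EOBM, the standard analysis of greedy [11] gives (2) with $r=1/2$. We know of no earlier bound above $1/2$, even for 0/1 weights and large capacities. We prove three results.

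- With one spare slot, a randomized safe-set algorithm is 0.527-robust on every window, for all capacities and any ML model. For 0/1 weights, a deterministic rule achieves 5/9 (Theorem 3.1).
- With no spare slot, $r\le1/2$ is necessary, and the optimal consistency is exactly $\frac12\big(1+\sqrt{(1-2r)/(1-r)}\big)$ (Theorem 3.4).
- With any fixed number of spare slots, $r<0.621<1-1/e$, and the optimal consistency is $1-r/4-O(r^2)$ as $r\to0$ (Theorem 3.5).

The impossibility results use adaptive inputs, which is no restriction for deterministic algorithms. We do not close the gap between 0.527 and 0.621.

Projection onto a safe set comes from [1], and the level decomposition from [12]. Log-uniform thresholds are familiar from one-way trading [13]. The triangular instances follow [14].

## 2 ALGORITHM

Algorithm 1 maintains a dual solution for every starting round $s$. A *shape* is a nondecreasing function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$. Put

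$$N(x)=\int_0^x(1-\psi(y))\,dy,\qquad \Gamma=N(1).$$

For $s\le t$, let $x^s_{u,t}(z)=k_{u,t}(z)/k_{u,s}(z)$, with $0/0=0$. This is the fraction of the slots open at round $s$ that are still open at round $t$. Define the *score* and the *deficit*

$$\beta^s_{u,t}=\int_0^{w_{u,t}}\psi\big(x^s_{u,t}(z)\big)\,dz,\qquad d^s_{u,t}=\int_0^{w_{u,t}}N\big(x^s_{u,t}(z)\big)\,dz .$$

The score is the part of the gain credited to the online vertex. The deficit bounds what the edge $(u,t)$ still needs for approximate dual feasibility. The null action $\varnothing$ has zero gain and zero score.

For a preset ratio $0<r\le\Gamma$, the safe set consists of the distributions $p$ on $\mathcal U\cup\{\varnothing\}$ that cover every deficit:

$$\mathcal D_t=\Big\{p\ \Big|\ \sum_u p_u\,\beta^s_{u,t}\ \ge\ \frac r\Gamma\,\max_u d^s_{u,t}\quad\text{for } s=1,\dots,t\Big\}. \tag{3}$$

This is a polytope cut out of the simplex by $t$ inequalities, whose coefficients are integrals of step functions. No expert algorithm is simulated.

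> **Algorithm 1** Window-Safe Dual Matching
>
> **Initialization:** Choose $\psi$ and $r$. Set all credits $A^s_u(z)$ to zero.
>
> **for** $t=1$ to $T$ **do**
>
> 1. **Inference.** Obtain a distribution $\tilde p_t$ from the ML model. A model that predicts prices can supply the point mass on its best priced action.
> 2. **Projection.** Let $p_t$ be a point of $\mathcal D_t$ nearest to $\tilde p_t$ in $\ell_1$ distance.
> 3. **Matching.** Draw $u_t\sim p_t$ and assign $t$ to $u_t$.
> 4. **Free disposal.** If $u_t$ exceeds its capacity, drop its lightest vertex.
> 5. **Dual update.** For each $s\le t$, credit $\beta^s_{u_t,t}$ to vertex $t$. Add $1-\psi(x^s_{u_t,t}(z))$ to $A^s_{u_t}(z)$ at each level $z\le w_{u_t,t}$ with $k_{u_t,t}(z)\ge1$.
>
> **end for**

We use three shapes, given here for $x>0$:

$$\psi_{\exp}(x)=1-(1-b)e^{-\kappa(x-x_0)^+},\qquad
\psi_{\rm step}(x)=\begin{cases}1/3,&x\le1/2,\\5/9,&x>1/2,\end{cases}\qquad
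\psi_{\rm flat}(x)=1-r .$$

In the first shape, $x_0=b/(\kappa(1-b))$. Unless stated otherwise, $b=3/7$ and $\kappa=3\ln(3/2)$.

## 3 ANALYSIS

We first show that $1/2$ can be beaten on all windows at once.

**Theorem 3.1.** *For $\psi_{\exp}$ we have $\Gamma=0.5274\ldots$. For every $0<r\le\Gamma$, the set $\mathcal D_t$ is never empty. Given any ML model, Algorithm 1 is $r$-robust on every window with one spare slot.*

*If all weights are 0 or 1, the same holds for $\psi_{\rm step}$ with $\Gamma=5/9$, and $\mathcal D_t$ always contains a deterministic action.*

Different starting rounds rank the offline vertices differently. A vertex that is nearly full for an old window can be untouched for a recent one. One distribution must satisfy all $t$ rankings, with no loss that grows with $t$. This is possible because every score is monotone in the starting round.

Lowering $r$ gives the model more freedom. If $p^\dagger$ is safe for $r=\Gamma$, then $\frac r\Gamma p^\dagger+(1-\frac r\Gamma)p$ is safe for $r$, for every distribution $p$.

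The first lemma shows that the safe set implies the guarantee.

**Lemma 3.2.** *Let $\delta\in\{0,1\}$ and $0<r\le\Gamma$. Suppose that for all integers $k\ge1$ and $0\le j\le k$,*

$$\sum_{i=j+1}^k\big(1-\psi(i/k)\big)\ \ge\ (k-\delta)\big(\Gamma-N(j/k)\big). \tag{4}$$

*Then every sequence of assignments satisfies, for all $s\le e$,*

$$P_{e+1}-P_s-rP^\delta_{[s,e]}\ \ge\ \sum_{t=s}^e\Big(\beta^s_{u_t,t}-\frac r\Gamma\max_u d^s_{u,t}\Big). \tag{5}$$

*In particular, if every $p_t$ with $t\ge s$ satisfies the $s$-th inequality of (3), then (2) holds for all windows starting at $s$.*

**Proof.** The dual update splits each gain between a score and a credit. Taking the credits at the end of round $e$,

$$P_{e+1}-P_s=\sum_{t=s}^e\beta^s_{u_t,t}+\sum_u\int_0^\infty A^s_u(z)\,dz. \tag{6}$$

Let $(J_u)$ attain (1). Fix $u$ and $z$, and write $k=k_{u,s}(z)$, $j=k_{u,e+1}(z)$ and $J=\{t\in J_u:w_{u,t}\ge z\}$. We claim that

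$$A^s_u(z)+\frac r\Gamma\sum_{t\in J}N\big(x^s_{u,t}(z)\big)\ \ge\ r\min\{(k-\delta)^+,|J|\}. \tag{7}$$

This is trivial if $k\le\delta$. Otherwise, the number of open slots fell from $k$ to $j$ in unit steps, so $A^s_u(z)$ equals the left side of (4). Each $t\in J$ has $k_{u,t}(z)\ge j$, and $N$ is nondecreasing. Hence

$$\frac{A^s_u(z)}{k-\delta}+N\big(x^s_{u,t}(z)\big)\ge\Gamma .$$

Sum this over $\min\{k-\delta,|J|\}$ elements of $J$ and multiply by $r/\Gamma\le1$. All terms are nonnegative, so (7) follows.

Now integrate (7) over $z$ and sum over $u$. Since the sets $J_u$ are disjoint,

$$\sum_u\int_0^\infty A^s_u(z)\,dz+\frac r\Gamma\sum_{t=s}^e\max_u d^s_{u,t}\ \ge\ rP^\delta_{[s,e]} .$$

Together with (6), this gives (5). Scores and deficits of round $t$ are determined by $\mathcal H_t$. Under (3), the $t$-th summand of (5) therefore has nonnegative expectation given $\mathcal H_t$, which proves (2). ∎

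The second lemma finds one random action that is good for every starting round.

**Lemma 3.3.** *Let $\Lambda>1$. Let $f_u:[t]\to\mathbb R_{\ge0}$ be finitely many nondecreasing functions with $f_u(t)\le\Lambda f_u(1)$, and put $F=\max_u f_u$. Draw $\xi$ uniformly from $[0,1]$ and set $R=\Lambda^{-\xi}F(t)$. Let $\sigma$ be the first index with $F(\sigma)\ge R$, and let $\hat u$ maximize $f_u(\sigma)$. Then*

$$\mathbb E[f_{\hat u}(s)]\ \ge\ \frac{1-1/\Lambda}{\ln\Lambda}\,F(s)\qquad\text{for every }s\in[t].$$

**Proof.** Assume $F(t)>0$, as otherwise there is nothing to prove. Fix $s$, and note that $F(t)/\Lambda\le F(s)\le F(t)$.

If $R\le F(s)$, then $\sigma\le s$, so $f_{\hat u}(s)\ge f_{\hat u}(\sigma)\ge R$. In every case, $f_{\hat u}(s)\ge f_{\hat u}(\sigma)/\Lambda\ge R/\Lambda$. The threshold $R$ has density $1/(R\ln\Lambda)$ on $[F(t)/\Lambda,F(t)]$. Therefore

$$\ln\Lambda\cdot\mathbb E[f_{\hat u}(s)]\ \ge\ \Big(F(s)-\frac{F(t)}\Lambda\Big)+\frac{F(t)-F(s)}\Lambda=\Big(1-\frac1\Lambda\Big)F(s).\qquad∎$$

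**Proof of Theorem 3.1.** By Lemma 3.2, it suffices to verify (4) with $\delta=1$ and to find a point of $\mathcal D_t$ for $r=\Gamma$.

*The shape $\psi=\psi_{\exp}$.* The next two calculations hold whenever $0<b<1$, $0<\kappa\le2$ and $x_0\le1$.

First, for $0<x\le x_0$ we have $\kappa N(x)=\kappa(1-b)x\le b=\psi(x)$. For $x\ge x_0$, integration gives $\kappa N(x)=\psi(x)$. Thus

$$d^s_{u,t}\le\beta^s_{u,t}/\kappa,\qquad\Gamma=\psi(1)/\kappa. \tag{8}$$

Second, we check (4), which is trivial for $k=1$. For $k\ge2$ and $0<x\le i/k$, we have $1-\psi(x)\le(1-\psi(i/k))e^{\kappa(i/k-x)}$. Comparing power series gives $(e^y-1)/y\le1/(1-y/2)$ for $0<y<2$. Hence

$$\int_{(i-1)/k}^{i/k}(1-\psi)\ \le\ \big(1-\psi(i/k)\big)\frac{e^{\kappa/k}-1}{\kappa}\ \le\ \frac{1-\psi(i/k)}{k-\kappa/2}\ \le\ \frac{1-\psi(i/k)}{k-1}.$$

Summing over $i=j+1,\dots,k$ gives (4).

For our parameters,

$$\psi(1)=1-\tfrac{32}{189}e^{3/4}=0.6415\ldots<\tfrac9{14}=\tfrac32b,\qquad \Gamma=\psi(1)/\kappa=0.5274\ldots$$

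Fix $t$ and put $f_u(s)=\beta^s_{u,t}$. Since $k_{u,s}(z)$ is nonincreasing in $s$, each $f_u$ is nondecreasing. Moreover, $b\,g_{u,t}\le f_u(s)\le\psi(1)g_{u,t}$. So Lemma 3.3 applies with $\Lambda=3/2$, for which $(1-1/\Lambda)/\ln\Lambda=1/\kappa$. By (8), the law $p^\dagger$ of $\hat u$ satisfies

$$\sum_u p^\dagger_u\beta^s_{u,t}\ \ge\ \frac1\kappa\max_u\beta^s_{u,t}\ \ge\ \max_u d^s_{u,t}\qquad\text{for all }s\le t .$$

Hence $p^\dagger\in\mathcal D_t$.

*The shape $\psi=\psi_{\rm step}$.* Here $N(1/2)=1/3$ and $\Gamma=5/9$. Thus $N\le\psi$, and every deficit is at most the corresponding score.

The left side of (4) equals $k(\Gamma-N(j/k))$ unless $k$ is odd and $j<k/2$. In that case it is smaller by exactly $1/9$, while $\Gamma-N(j/k)\ge2/9$. So (4) holds with $\delta=1$.

With 0/1 weights, a vertex with $g_{u,t}=0$ has score zero for all $s$. Any other vertex has score $1/3$ at those $s$ for which it had at least twice as many open slots as now, and score $5/9$ at all later $s$. Among the vertices with $g_{u,t}>0$, choose one whose score reaches $5/9$ earliest, or choose $\varnothing$ if there is none. This action maximizes $\beta^s_{u,t}$ for all $s$ simultaneously, so its point mass lies in $\mathcal D_t$. ∎

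**Remarks.** The guarantee also holds with high probability on all windows together. If weights are at most $w_{\max}$, apply the Azuma–Hoeffding inequality to (5) and take a union bound. With probability at least $1-\varepsilon$, every window satisfies

$$P_{e+1}-P_s\ge rP^1_{[s,e]}-w_{\max}\sqrt{(e-s+1)\ln(T^2/\varepsilon)}.$$

The constant $5/9$ equals the optimal deterministic whole-horizon ratio for capacity 2 [15]. Our rule in effect splits the open slots of every window into two halves.

We next solve the problem exactly when there is no spare slot. Write

$$\rho=\frac r{1-r},\qquad \gamma(r)=\frac{1+\sqrt{1-\rho}}2 .$$

**Theorem 3.4.** *Let $\delta=0$ and $0<r\le1/2$. Algorithm 1 with $\psi_{\rm flat}$, given the point mass on $a_t$ as its prediction, is $r$-robust and $\gamma(r)$-consistent on every window.*

*Conversely, fix any three offline vertices with any capacities, and let $T$ be at least their total capacity. If a possibly randomized algorithm is $r$-robust and $\gamma$-consistent on every window with $r>0$, then $r\le1/2$ and $\gamma\le\gamma(r)$.*

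In particular, the spare slot in Theorem 3.1 is necessary, however large the capacities are.

**Proof.** *Algorithm.* For $\psi_{\rm flat}$ we have $N(x)=rx$, and (4) holds with equality for $\delta=0$. The scores equal $(1-r)g_{u,t}$. The deficits are at most $rg_{u,t}$, with equality at $s=t$. Therefore

$$\mathcal D_t=\Big\{p\ \Big|\ \sum_u p_ug_{u,t}\ge\rho g_t\Big\}. \tag{9}$$

This set is nonempty because $\rho\le1$, and Lemma 3.2 gives robustness.

For consistency, take the algorithm's holdings after round $e$ and add every recommended edge of the window that it did not use. The result contains the restricted planner's holdings. Marginal gains only decrease as holdings grow, so that planner gains at most

$$\sum_{t=s}^e\big(g_{u_t,t}+\mathbf 1[u_t\ne a_t]\,g_{a_t,t}\big). \tag{10}$$

It suffices to show that, given $\mathcal H_t$, the expected gain of round $t$ is at least $\gamma(r)$ times the expected summand. If $g_{a_t,t}\ge\rho g_t$, the recommendation is followed and the two are equal.

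Otherwise, scale so that $g_t=1$, and put $a=g_{a_t,t}<\rho$. The projection moves probability $f=(\rho-a)/(1-a)$ from $a_t$ to vertices of gain 1. The expected gain is $\rho$, and the expected summand is

$$a+f=2-(1-a)-\frac{1-\rho}{1-a}\ \le\ 2-2\sqrt{1-\rho}=\frac{\rho}{\gamma(r)} .$$

*Converse.* We may assume $r<1$. Call the three vertices $v_0,v_1,v_2$. Offer each $v_i$ exactly $c_{v_i}-1$ arrivals of weight 1 that are adjacent only to it. By (2) for single rounds, each is accepted with probability at least $r$. So with positive probability we reach a round $s$ at which every $v_i$ has exactly one open slot. Condition on this history.

In round $s$, present weights $(a,1,1)$ with $0<a<1$ and recommend $v_0$. Let $m\le1$ be the expected gain, and let $\pi$ be the probability of choosing $v_1$ or $v_2$. Then $\pi\ge(m-a)/(1-a)$. We consider two continuations for round $s+1$. The algorithm gains nothing more in either.

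In the first, we repeat only the edge that the algorithm chose, if there is one. The planner uses that edge in round $s+1$ and a different edge of weight 1 in round $s$. Robustness gives $m\ge r(1+m)$, that is, $m\ge\rho$. Hence $r\le1/2$.

In the second, we repeat and recommend the chosen edge if it leads to $v_1$ or $v_2$, and otherwise present zero weights. The recommendations gain $a+\pi$ in expectation. For $r<1/2$, take $a=1-\sqrt{1-\rho}$. Then

$$\gamma\le\frac m{a+\pi}\le\frac{m(1-a)}{m-a^2}\le\frac{\rho(1-a)}{\rho-a^2}=\gamma(r).$$

A $1/2$-robust algorithm is robust for every smaller $r$, so the remaining case follows by continuity. ∎

**Remark.** A constant window ratio is compatible with a whole-horizon ratio close to $1-1/e$. Take $\psi_{\exp}$ with $b=1/5$ and $\kappa=1$, so that $\Gamma=\psi(1)=0.622\ldots$, and always choose a maximizer of $\beta^1_{u,t}$. By (8) and Lemma 3.2, the total reward is at least $\Gamma P^1_{[1,T]}$. Each gain is at least $(b/\Gamma)g_t$. By (9), this deterministic rule is also 0.243-robust on every window with no spare slot.

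Finally, guarantees on every window have a cost that no fixed number of spare slots removes.

**Theorem 3.5.** *Fix $\delta\ge0$. Suppose that a possibly randomized algorithm is $r$-robust and $\gamma$-consistent on every window with $\delta$ spare slots, on all instances, where $r>0$. Then*

$$\text{(i)}\ \ r<0.621,\qquad\qquad\text{(ii)}\ \ \gamma\le\frac{1+\sqrt{1-r}}2 .$$

*Part (i) uses only robustness. Both parts hold even when capacities are large and all edges of an offline vertex have the same weight.*

Part (i) separates the window ratio from the whole-horizon ratio $1-1/e$. Part (ii) and Theorem 3.4 show that the optimal consistency is $1-r/4-O(r^2)$ for every fixed $\delta$, since spare slots only lower the benchmarks. In contrast, consistency $1+r+\ln(1-r)=1-O(r^2)$ is attainable on the whole horizon for fractional vertex-weighted matching [6].

**Proof of (i).** *A bound for triangular instances.* Consider a group of initially empty vertices of capacity $c$, all of whose edges have the same weight. In *stage $k$*, exactly $k$ of them are active, and $c$ arrivals are adjacent to all active ones. Then an active vertex with the most open slots retires and receives no further edges.

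Let $\lambda_kc$ be the number of slots that the group fills in stage $k$. Let $m\ge1$ be at most the size of the group, and suppose that all stages $k>m$ are performed. We claim that the number of slots the group ever fills is at most

$$c\Big(m+\sum_{k>m}\lambda_k(1-m/k)\Big). \tag{11}$$

To see this, track the number of filled slots plus $m$ times the average number of open slots of an active vertex. This quantity starts at $mc$. It increases by $1-m/k$ for each slot filled in stage $k$, and it does not increase at a retirement. Once $m$ vertices are active, it counts every slot that is filled or can still be filled. This proves (11).

*The instance.* Suppose the algorithm is $0.621$-robust. Let $n$ be even. There are $n$ heavy vertices with edge weight 1 and $3n/2$ light vertices with edge weight $1/2$, all of capacity $c$. The input has three phases.

1. Run stages $n,\dots,n/2+1$ on the heavy group. Call the remaining $n/2$ heavy vertices *survivors*.
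2. Run all stages on the light group. Every arrival in this phase is also adjacent to every survivor.
3. Give each survivor $c$ arrivals adjacent only to it.

The planner can give each stage to the vertex that retires after it, and fill the survivors in phase 3. Thus $P^\delta_{[1,T]}=\frac74n(c-\delta)$.

Below we divide all counts and rewards by $nc$. The terms $o(1)$ vanish when first $c\to\infty$ and then $n\to\infty$.

*The heavy group.* Let $q$ be the normalized number of open slots of the survivors after phase 1. Phase 1 has $nc/2$ arrivals, so the final heavy reward is at most $1/2+q$. By (11) with $m=n/2$, it is also at most $1/2+q_0+o(1)$, where $q_0=(1-\ln2)/2$. It is therefore at most $1/2+q'+o(1)$, where $q'=\min\{q,q_0\}$.

*The light group.* During phase 2, as long as some survivor has more than $\delta$ open slots, the benchmark of a single round is 1. The algorithm gains at most $1/2$ unless it fills a heavy slot. By (2), it fills one with conditional probability at least $f=2(0.621)-1=0.242$.

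Apply Azuma's inequality to this process, stopped when no survivor has more than $\delta$ open slots. With probability $1-o(1)$, simultaneously for all $i$, at least $\min\{fic,\,q'nc\}-o(c)$ arrivals of the first $i$ light stages fill heavy slots.

Now use (11) for the light group with $m=n/2$. After $xn$ stages, the coefficient $1-m/k$ equals $h(x)=1-1/(3-2x)$, which is nonnegative and decreasing on $[0,1]$. Put

$$H(x)=\int_0^xh=x-\tfrac12\ln\frac3{3-2x},$$

and note that $q'/f<1$. Summation by parts shows that the arrivals sent to heavy slots reduce (11) by at least $fH(q'/f)-o(1)$. So, with probability $1-o(1)$, the total reward is at most

$$\tfrac12+q'+\tfrac12\Big(\tfrac12+H(1)-fH(q'/f)\Big)+o(1).$$

Since $h\le1$, this expression increases with $q'$. At $q'=q_0=0.15342\ldots$ we have $H(1)=0.45069\ldots$ and $H(q_0/f)=0.3593\ldots$, and the expression is below $1.086+o(1)$.

The normalized reward is always at most $7/4$, so the same bound holds in expectation. But (2) on $[1,T]$ requires at least $0.621\cdot\frac74-o(1)=1.08675-o(1)$, a contradiction.

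**Proof of (ii).** By (i), $r<1$. Put $a=1-\sqrt{1-r}$, so that $(r-a)/(1-a)=a$. Vertex $v_0$ has edge weight $a$ and capacity $T+\delta$. Vertex $v_1$ has edge weight 1 and capacity $c$.

Present $\lceil c/a\rceil$ arrivals adjacent to both vertices and recommend $v_0$. While $v_1$ has more than $\delta$ open slots, single-round robustness forces each arrival to fill a slot of $v_1$ with conditional probability at least $a$. By Azuma's inequality, $c-o(c)$ of these arrivals go to $v_1$ with probability $1-o(1)$.

Then present $c$ arrivals adjacent only to $v_1$ and recommend $v_1$. The recommendations earn $2c-o(c)$. The algorithm's expected reward is at most

$$c+a(c/a-c)+o(c)=(2-a)c+o(c).$$

Letting $c\to\infty$ gives $\gamma\le1-a/2=(1+\sqrt{1-r})/2$. ∎
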